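\documentclass[12pt]{amsart}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Img}{Im}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Wcal}{\mathcal{W}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Conjugating random semigroups to Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a bounded random generator can be conjugated, on a subspace containing a prescribed vector, to a mean-square bounded random operator on $\ell_2$. Let $1\leq p<2$. On $\ell_p$ this is possible for every vector if and only if compositions of the random semigroups obey the law of large numbers with the rate $n^{-1/2}$. For bounded random Hamiltonians acting on the Schatten class $S_p$ this rate always holds, but the conjugation may not exist. We give an exact spectral criterion for its existence at a pure state. In the trace class the critical exponent is $2/3$.
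\end{abstract}

\maketitle

\section{Introduction}

Compositions $e^{A_1t/n}\ldots e^{A_nt/n}$ of i.i.d.\ random semigroups describe a system whose generator is rapidly resampled. The law of large numbers (LLN) states that they approach the semigroup of the mean generator. In a Hilbert space this follows from an estimate of the variance, which also gives the rate $n^{-1/2}$.

Dzhenzher and Sakbaev \cite{DS} studied generators on $\ell_p$, $1\leq p\leq2$, measuring the error in $\ell_2$. Later they obtained the strong LLN in uniformly smooth spaces \cite{DS2}. Komagorov \cite{Kom} proved the strong LLN in the operator norm for Bochner integrable generators on any Banach space, with upper bounds on the rate under a type assumption.

Our starting point is a device from \cite[\S4]{DS}. A generator $A$ on $\ell_1$ is replaced by $M^{-1}AM$, where $M\colon\ell_2\to\ell_1$ is bounded and injective, and then the Hilbert space theory is applied. For one particular $M$, two classes of matrices with bounded conjugates are found there. We let $M$ vary and ask \emph{which random generators can be moved to $\ell_2$ in this way}. The variance argument needs only that $M^{-1}AM$ be bounded in mean square, so this is our main notion.

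On $\ell_p$, $1\leq p<2$, the device accounts for every bounded generator with the rate $n^{-1/2}$: the rate holds for all initial vectors if and only if each vector lies in the range of a suitable $M$. Slower polynomial rates correspond, up to the endpoint, to conjugations to $\ell_r$ with $p<r<2$. We also describe the bounded sets of operators on $\ell_1$ whose conjugates can be made uniformly bounded, as in \cite{DS}.

The space $\ell_1$ serves in \cite{DS} as a model of the trace class, where the answer turns out to be different. Bounded random Hamiltonians always have the rate $n^{-1/2}$, yet even the Anderson Hamiltonian cannot be moved to $\ell_2$ at some states. Our main result is a necessary and sufficient condition at a pure state, in terms of eigenvalues of covariance operators. Necessity is the hard part, since the terms of an iterated commutator may cancel. We control the cancellation by dividing random entire functions.

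The closest earlier results on conjugation are deterministic. Johnson and Jones \cite{JJ} showed that an operator on $L_p$ becomes bounded on $L_2$ after a change of density. For families of operators the relevant condition is $R$-boundedness or one of its variants, see \cite{LMS}, \cite[Chapter~2]{KLW} and \cite{VW}. Our construction of $M$ on $\ell_p$ adapts this technique, which rests on Maurey's factorization \cite{Mau}. The link between square functions and the rate $n^{-1/2}$ for sums of random vectors is also classical \cite[Chapters~9, 10]{LT}. The new points are that the rate for compositions forces a conjugation on $\ell_p$, and the criterion on Schatten classes.

In \S\ref{s:def} we give the definitions, two auxiliary lemmas and the results (Theorems~\ref{t:lp}, \ref{t:unif}, \ref{t:sp}). Sequence spaces are treated in \S\ref{s:lp} and Schatten classes in \S\ref{s:sp}. Examples are collected in \S\ref{s:ex}.

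\section{Definitions and main results}\label{s:def}

Let $X$ be a separable real or complex Banach space. By a \emph{generator} we mean a weakly measurable map $A\colon\Omega\to\Lcal(X)$ with $\norm A\leq\rho$ for some constant $\rho>0$. By Pettis' theorem each $Ay$ is a random vector, so $(\omega,y)\mapsto A(\omega)y$ is measurable. Let $A_1,A_2,\ldots$ be independent copies of $A$, i.e.\ the families $(A_ky)_{y\in X}$ are independent and distributed as $(Ay)_{y\in X}$. Denote
\begin{gather*}
\bar A:=\E A,\qquad W_n(t):=e^{A_1t/n}\ldots e^{A_nt/n},\\
R_n(x,T):=\sup_{t\in[0,T]}\norm{(W_n(t)-e^{\bar At})x}.
\end{gather*}
We say that \emph{the LLN has order} $\alpha\in(0,\frac12]$ if the sequence $n^\alpha R_n(x,T)$ is bounded in probability for any $x\in X$ and $T>0$. The letter $c$ denotes constants that may change from line to line.

Let $1<r\leq2$, and let $M$ be a bounded injective operator from $\ell_r$ (or from a finite-dimensional $\ell_r^d$) to $X$. Put $\abs y_M:=\norm{M^{-1}y}_r$ for $y\in\Img M$, and $\abs y_M:=\infty$ otherwise. Images of closed balls are weakly compact, so $\abs\cdot_M$ is lower semicontinuous on $X$ and $M^{-1}$ is Borel. We call $A$ \emph{$\ell_r$-reducible at $x$} if there are such an $M$ and a constant $C$ with $x\in\Img M$ and
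\begin{equation}\label{eq:red}
\E\abs{Ay}_M^r\leq C^r\abs y_M^r\quad\text{for all } y\in\Img M.
\end{equation}
In other words, $\E\norm{M^{-1}AMz}_r^r\leq C^r\norm z_r^r$ for all $z$. We call $A$ \emph{$\ell_r$-reducible} if this holds at every $x$, with $M$ and $C$ depending on $x$. By Jensen's inequality and Fubini's theorem, \eqref{eq:red} implies
\[
\abs{\bar Ay}_M\leq C\abs y_M\quad\text{and}\quad\E\abs{A_1\ldots A_my}_M^r\leq C^{mr}\abs y_M^r.
\]

\begin{lemma}[on transfer]\label{l:transfer}
If $A$ is $\ell_r$-reducible at $x$, then $\E R_n(x,T)=O(n^{1/r-1})$ for any $T>0$.
\end{lemma}

\begin{proof}
Replace each $e^{A_kt/n}$ by $I+A_kt/n$, and $e^{\bar At}$ by $(I+\bar At/n)^n$. The error is $O(1/n)$ in the operator norm, uniformly on $[0,T]$. The new difference, applied to $x$, equals $\sum_{m=1}^n(t/n)^mu_m$, where
\[
u_m=\sum_{k_1<\ldots<k_m}\ \sum_{i=1}^m\bar A^{i-1}(A_{k_i}-\bar A)A_{k_{i+1}}\ldots A_{k_m}x.
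\]
Let $d_k$ be the sum of the terms with $k_i=k$. There are $\binom{n-1}{m-1}$ of them, so $(\E\abs{d_k}_M^r)^{1/r}\leq2\binom{n-1}{m-1}C^m\abs x_M$. The vectors $d_n,\ldots,d_1$ are martingale differences. Burkholder's inequality in each coordinate of $\ell_r$ gives $\E\abs{u_m}_M^r\leq c\sum_k\E\abs{d_k}_M^r$. Hence
\[
\sum_{m=1}^n(T/n)^m\E\norm{u_m}\leq c\norm M\abs x_M\,n^{1/r-1}\sum_{m\geq1}\frac{(CT)^m}{(m-1)!}.\qedhere
\]
\end{proof}

For a random vector $\xi$ in $X$ put
\[
h(\xi):=\inf\norm L(\E\norm\eta^2)^{1/2},
\]
where the infimum is over all representations $\xi=L\eta$ with $\eta$ a random vector in a separable Hilbert space and $L$ a non-random bounded operator. For almost surely convergent series we have
\begin{equation}\label{eq:subadd}
h\Bigl(\sum\xi_k\Bigr)\leq\sum h(\xi_k).
\end{equation}
To see this, normalize nearly optimal representations by $\norm{L_k}^2=\E\norm{\eta_k}^2$ and take the direct sum of the Hilbert spaces.

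The next lemma is a random version of Rota's renorming \cite{Rota}.

\begin{lemma}[on orbits]\label{l:orbit}
If $h(A_1\ldots A_mx)\leq C^{m+1}$ for some $C>0$ and all $m\geq0$, then $A$ is $\ell_2$-reducible at $x$.
\end{lemma}

\begin{proof}
Write $A_1\ldots A_mx=L_m\eta_m$ with $\norm{L_m}\leq2^{-m-1}$ and $\E\norm{\eta_m}^2\leq(4C)^{2m+2}$. Let $L$ be the restriction of the contraction $(z_m)\mapsto\sum L_mz_m$ to the orthogonal complement of its kernel. Then $\abs{A_1\ldots A_mx}_L\leq\norm{\eta_m}$. Put
\[
J(y):=\sum_{m\geq0}(8C)^{-2m}\E\abs{A_1\ldots A_my}_L^2.
\]
We have $J(x)<\infty$, $J(y)\geq\norm y^2$ and $\E J(Ay)\leq(8C)^2J(y)$. The quadratic form $J$ is lower semicontinuous on $X$ by Fatou's lemma, so $\{J<\infty\}$ is a Hilbert space. It is separable, since countably many continuous functionals separate its points. Its inclusion in $X$ is the required $M$.
\end{proof}

\begin{theorem}[proved in \S\ref{s:lp}]\label{t:lp}
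Let $1\leq p<2$, and let $A$ be a generator on $\ell_p$.
\begin{itemize}
\item[(a)] The LLN has order $\frac12$ if and only if $A$ is $\ell_2$-reducible.
\item[(b)] Let $p<r<2$. If $A$ is $\ell_r$-reducible, then the LLN has order $1-\frac1r$. If the LLN has some order $\alpha>1-\frac1r$, then $A$ is $\ell_r$-reducible.
\end{itemize}
Whenever reducibility is deduced from the LLN, one can take $M$ diagonal with positive entries and $C$ independent of $x$.
\end{theorem}

Part (a) also holds for $p=2$ (take $M=I$) and fails for every $p>2$, see Example~\ref{ex:big}.

We write operators on $\ell_1$ as matrices, $(Uy)_i=\sum_ju_{ij}y_j$, and agree that $0/0=0$.

\begin{theorem}[proved in \S\ref{s:lp}]\label{t:unif}
For a non-empty bounded set $\Ucal\subset\Lcal(\ell_1)$ the following are equivalent.
\begin{itemize}
\item[(a)] The LLN has order $\frac12$ for every generator with values in $\Ucal$.
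\item[(b)] There are $K$ and $w_{ij}\geq0$ such that $\sum_iw_{ij}\leq1$ and $\sum_i\abs{u_{ij}}^2/w_{ij}\leq K^2$ for all $j$ and all $U\in\Ucal$.
\item[(c)] Every $x\in\ell_1$ lies in the range of a bounded injective $M\colon\ell_2\to\ell_1$ such that the operators $M^{-1}UM$, $U\in\Ucal$, are defined on $\ell_2$ and uniformly bounded.
\end{itemize}
\end{theorem}

The two classes of \cite[Lemmas 4.2, 4.4]{DS} correspond to $w_{ij}=6/(\pi i)^2$ and to $w_{ij}=\mathbf 1_{\abs{i-j}\leq d}/(2d+1)$.

Now let $\Hcal$ be a separable infinite-dimensional complex Hilbert space, and let $S_p$ be its Schatten class, with the norm $\norm\cdot_p$. We write $\psi\varphi^*$ for the rank one operator $|\psi\rangle\langle\varphi|$. For a generator $G$ on $\Hcal$ put
\begin{equation}\label{eq:A}
Ay:=Gy+yG^*,\qquad\Phi(y):=\E GyG^*.
\end{equation}
A random Hamiltonian $H$ corresponds to $G=-iH$ and $A=-i[H,\,\cdot\,]$. For a positive compact operator $\sigma$ with eigenvalues $\lambda_1(\sigma)\geq\lambda_2(\sigma)\geq\ldots$ denote
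\[
N_p(\sigma):=\Bigl(\sum_{j\geq1}\bigl(\sqrt j\,\lambda_j(\sigma)\bigr)^p\Bigr)^{1/p}.
\]

\begin{theorem}[proved in \S\ref{s:sp}]\label{t:sp}
Let $1\leq p<2$ and $s:=\frac{2p}{p+2}$. Let $G$ be a generator on $\Hcal$, and let $A$ be the generator \eqref{eq:A} on $S_p$.
\begin{itemize}
\item[(a)] The LLN has order $\frac12$.
\item[(b)] For a unit vector $\psi$, the generator $A$ is $\ell_2$-reducible at $\psi\psi^*$ if and only if
\begin{equation}\label{eq:crit}
\sup_{m\geq1}N_p\bigl(\Phi^m(\psi\psi^*)\bigr)^{1/m}<\infty.
\end{equation}
\item[(c)] The generator $A$ is $\ell_2$-reducible at every $x\in S_1$ if and only if \eqref{eq:crit} holds for every unit $\psi$. This is the case if $\sup_{\norm\psi=1}\tr\bigl(\Phi(\psi\psi^*)^s\bigr)<\infty$.
\end{itemize}
\end{theorem}

For $p=1$ part (c) describes all $\ell_2$-reducible generators of the form \eqref{eq:A}. We do not give a spectral criterion at a single mixed state. The exponent $s$ is sharp.

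\begin{corollary}[proved in \S\ref{s:ex}]\label{c:disc}
Let $1\leq p<2$, and let $\kappa$ take the values $k=1,2,\ldots$ with probabilities $\pi_k$. The following are equivalent.
\begin{itemize}
\item[(a)] For every bounded sequence of self-adjoint operators $H_k$, the generator $-i[H_\kappa,\,\cdot\,]$ on $S_p$ is $\ell_2$-reducible at every $x\in S_1$.
\item[(b)] $\sum_k\pi_k^{2p/(p+2)}<\infty$.
\end{itemize}
\end{corollary}

In the trace class the condition is $\sum\pi_k^{2/3}<\infty$. Its counterpart on $\ell_1$ is $\sum\pi_k^{1/2}<\infty$, see Example~\ref{ex:disc}.

\section{Proofs of Theorems~\ref{t:lp} and~\ref{t:unif}}\label{s:lp}

We pass from compositions to sums, from sums to moments, and from moments to a weight.

\begin{lemma}[on sums]\label{l:sums}
Let $A$ be a generator on $X$ whose LLN has order $\alpha$. Put $B_n:=(A_1+\ldots+A_n)/n$. Then
\[
(\E\norm{(B_n-\bar A)x}^2)^{1/2}\leq cn^{-\alpha}\norm x\quad\text{for all $n$ and $x$}.
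\]
\end{lemma}

\begin{proof}
Call a sequence of random operators $D_n$ \emph{small} if $(\E\norm{D_nx}^2)^{1/2}\leq cn^{-\alpha}\norm x$ for all $n$ and $x$. Fix $t=1/\rho$. Changing one $A_k$ changes $\norm{(W_n(t)-e^{\bar At})x}$ by $O(1/n)$. By the Efron--Stein inequality this norm has variance $O(1/n)$. After multiplication by $n^\alpha$ it has bounded variance and is bounded in probability, so it is bounded in $L_2$. By the uniform boundedness principle $W_n(t)-e^{\bar At}$ is small.

Smallness is preserved if we average $W_n(t)$ over all permutations of its factors. Up to $O(1/n)$ in the operator norm, the average equals
\[
\sum_{m\geq0}\frac{t^m}{m!\,n^m}\sum_{k_1,\ldots,k_m\text{ distinct}}A_{k_1}\ldots A_{k_m}.
\]
The proportion of $m$-tuples with a repetition is at most $m^2/n$, so this is $e^{B_nt}+O(1/n)$. Thus $D_n:=e^{B_nt}e^{-\bar At}-I$ is small.

Define an operator $\delta$ on $\Lcal(X)$ by $\delta(U):=t(B_nU-U\bar A)$. Then $\norm\delta\leq2$ and $D_n=(e^\delta-1)(I)$. The series $z/(e^z-1)=\sum\beta_lz^l$ converges for $\abs z<2\pi$, so
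\[
t(B_n-\bar A)=\delta(I)=\sum_{l\geq0}\beta_lt^l\sum_{i=0}^l\binom liB_n^iD_n(-\bar A)^{l-i}.
\]
The factors to the right of $D_n$ are not random, and those to the left are bounded. Since $\sum\abs{\beta_l}2^l<\infty$, the sum is small.
\end{proof}

Below, absolute values and powers of sequences are taken coordinatewise.

\begin{lemma}[on moments]\label{l:mom}
Let $1\leq p<r\leq2$, and let $A$ be a generator on $\ell_p$ whose LLN has order $\alpha$. Suppose that $\alpha>1-\frac1r$, or that $r=2$ and $\alpha=\frac12$. Then for some $K$
\begin{equation}\label{eq:mom}
\norm{(\E\abs{Ay}^r)^{1/r}}_p\leq K\norm y_p\quad\text{for all }y\in\ell_p.
\end{equation}
\end{lemma}

\begin{proof}
Let $\norm y_p=1$, and let $\zeta_{ki}$ be the $i$-th coordinate of $(A_k-\bar A)y$. It suffices to bound $\sum_i(\E\abs{\zeta_{1i}}^r)^{p/r}$ independently of $y$. Lemma~\ref{l:sums} and the Marcinkiewicz--Zygmund inequality give
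\[
\sum_i\E\Bigl(\sum_{k\leq n}\abs{\zeta_{ki}}^2\Bigr)^{p/2}\leq cn^{p(1-\alpha)}.
\]
For $r=2$ divide by $n^{p/2}$ and apply the scalar strong law and Fatou's lemma.

Otherwise let $z_i$ be the decreasing rearrangement of $\abs{\zeta_{1i}}$ on $(0,1)$. For $n\geq2$ we have $\max_{k\leq n}\abs{\zeta_{ki}}\geq z_i(1/n)$ with probability at least $1-1/e$. Hence $\sum_iz_i(1/n)^p\leq cn^{p(1-\alpha)}$. Since $\E\abs{\zeta_{1i}}^r\leq\sum_{l\geq1}2^{-l}z_i(2^{-l})^r$ and $p<r$,
\[
\sum_i(\E\abs{\zeta_{1i}}^r)^{p/r}\leq\sum_{l\geq1}2^{-lp/r}\sum_iz_i(2^{-l})^p\leq c\sum_{l\geq1}2^{lp(1-\alpha-1/r)}<\infty.\qedhere
\]
\end{proof}

Let $\theta:=p(r-1)/(r-p)\geq1$, and let $\Wcal$ be the convex set of sequences $w\geq0$ with $\norm w_\theta\leq1$. For $w\geq0$ put $J_w(y):=\sum_i\abs{y_i}^r/w_i^{r-1}$. H\"older's inequality gives
\begin{equation}\label{eq:J}
\norm y_p^r\leq J_w(y)\ \text{ for }w\in\Wcal,\qquad J_{\sum v_m}\Bigl(\sum y_m\Bigr)\leq\sum J_{v_m}(y_m).
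\end{equation}
We use Maurey's theorem \cite[Th\'eor\`eme~2]{Mau} in the following form. \emph{Suppose that $F\subset\ell_p$ and $\norm{(\sum\pi_k\abs{f_k}^r)^{1/r}}_p\leq K$ for all finite families $f_k\in F$ and probability vectors $(\pi_k)$. Then there is $w\in\Wcal$ with $J_w(f)\leq K^r$ for all $f\in F$.}

\begin{lemma}[on change of density]\label{l:dens}
If $1\leq p<r\leq2$ and \eqref{eq:mom} holds, then $A$ is $\ell_r$-reducible, with $C=2K$ and $M$ diagonal with positive entries.
\end{lemma}

\begin{proof}
First we extend \eqref{eq:mom} to families of vectors by the argument of \cite{MZ}. Let $\gamma_k$ be i.i.d.\ symmetric $r$-stable scalars (rotation invariant in the complex case), independent of $A$, with $\E\abs{\gamma_k}^p=1$. For finitely many vectors $y_k$ and probabilities $\pi_k$ put $y:=\sum\pi_k^{1/r}\gamma_ky_k$. Stability and Minkowski's inequality give, coordinatewise,
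\[
\Bigl(\sum\pi_k\E\abs{Ay_k}^r\Bigr)^{p/r}=\bigl(\E_A(\E_\gamma\abs{Ay}^p)^{r/p}\bigr)^{p/r}\leq\E_\gamma(\E_A\abs{Ay}^r)^{p/r}.
\]
Summing over the coordinates and using \eqref{eq:mom}, we get
\[
\Bigl\|\Bigl(\sum\pi_k\E\abs{Ay_k}^r\Bigr)^{1/r}\Bigr\|_p\leq K\Bigl\|\Bigl(\sum\pi_k\abs{y_k}^r\Bigr)^{1/r}\Bigr\|_p.
\]
If $w\in\Wcal$ and all $J_w(y_k)\leq1$, then the right side is at most $K$ by \eqref{eq:J}. So Maurey's theorem gives $w'\in\Wcal$ with $\E J_{w'}(Ay)\leq K^rJ_w(y)$ for all $y$.

Given $x$, take a strictly positive $u$ with $\norm u_p=1$ and $\abs x\leq cu$. Put
\[
w_0:=u^{p/\theta},\qquad w_{m+1}:=w_m',\qquad v_m:=2^{-m-1}w_m,\qquad v:=\sum_{m\geq0}v_m\in\Wcal.
\]
Then $J_{w_0}(x)\leq c^r$, so $J_v(x)<\infty$. Any $y$ with $J_v(y)<\infty$ is the sum in $\ell_p$ of the vectors $y_m:=v_my/v$, and $\sum J_{v_m}(y_m)=J_v(y)$. By \eqref{eq:J},
\[
\E J_v(Ay)\leq\sum_m\E J_{v_{m+1}}(Ay_m)\leq2^{r-1}K^rJ_v(y).
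\]
It remains to take for $M$ the multiplication by $v^{1-1/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lp}]
Reducibility implies the stated orders by Lemma~\ref{l:transfer}. The other implications follow from Lemmas~\ref{l:mom} and~\ref{l:dens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unif}]
Here $p=\theta=1$ and $r=2$. Lemma~\ref{l:transfer} shows that (c) implies (a).

Assume (a). We claim that the numbers $\norm{(\E_\mu\abs{Ue_j}^2)^{1/2}}_1$ are bounded over all basis vectors $e_j$ and finitely supported distributions $\mu$ on $\Ucal$. Otherwise they exceed $2^k$ for some $\mu_k$ and $j_k$, and the distribution $\sum_{k\geq1}2^{-k}\mu_k$ contradicts Lemma~\ref{l:mom}. Maurey's theorem for the set $\Ucal e_j$ now gives the $j$-th column in (b).

Assume (b), and let $W=(w_{ij})$, a contraction on $\ell_1$. Take a strictly positive summable $u\geq\abs x$ and put $v:=\sum_{m\geq0}2^{-m}W^mu$. Then $J_v(x)<\infty$ and $Wv\leq2v$. By the Cauchy--Schwarz inequality,
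\[
\abs{(Uy)_i}^2\leq(Wv)_i\sum_j\frac{\abs{u_{ij}}^2}{w_{ij}}\,\frac{\abs{y_j}^2}{v_j}.
\]
Hence $J_v(Uy)\leq2K^2J_v(y)$, and the multiplication by $\sqrt v$ satisfies (c).
\end{proof}

\section{Proof of Theorem~\ref{t:sp}}\label{s:sp}

Let $\frac1q=\frac1p-\frac12$. Denote $\sigma_m:=\Phi^m(\psi\psi^*)$, so that $\sigma_m=\E\xi\xi^*$ for $\xi=G_1\ldots G_m\psi$. For positive compact operators $\tau_1,\ldots,\tau_l$, Weyl's inequality $\lambda_{l(j-1)+1}(\sum\tau_i)\leq\sum\lambda_j(\tau_i)$ gives
\begin{equation}\label{eq:quasi}
N_p(\tau_1+\ldots+\tau_l)\leq l^{3/2}\bigl(N_p(\tau_1)+\ldots+N_p(\tau_l)\bigr).
\end{equation}

The first lemma yields the sufficiency of \eqref{eq:crit}.

\begin{lemma}[on rank one operators]\label{l:rank}
Let $\xi,\eta$ be independent random vectors in $\Hcal$. Let $\sigma\in S_1$ satisfy $\E\xi\xi^*\leq\sigma$ and $\E\eta\eta^*\leq\sigma$. Then $h(\xi\eta^*)\leq cN_p(\sigma)$ in $S_p$, where $c$ depends only on $p$.
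\end{lemma}

\begin{proof}
Both vectors lie almost surely in the closure of $\Img\sigma$, and we use the eigenbasis of $\sigma$ there. Put $\lambda_j:=\lambda_j(\sigma)$, $t_j:=\sum_{i\geq j}\lambda_i$ and $r_j:=(\lambda_jt_j)^{1/2}$. Jensen's inequality with the weights $i^{-1/2-1/p}$, $i\geq j$, gives
\[
j^{-p/2}t_j^p\leq cj^{1/p-3/2}\sum_{i\geq j}i^{1/2-1/p}(\sqrt i\,\lambda_i)^p.
\]
Summing over $j$ and using $p<2$, we get $\sum j^{-p/2}t_j^p\leq cN_p(\sigma)^p$. By the Cauchy--Schwarz inequality, $\sum r_j^p\leq cN_p(\sigma)^p$.

The $j$-th row of the upper triangular part of $\xi\eta^*$ has mean squared norm at most $r_j^2$. So this part equals $DY$, where $D=\operatorname{diag}(r_j^{1-p/2})$ and $\E\norm Y_2^2\leq\sum r_j^p$. Left multiplication by $D$ maps $S_2$ to $S_p$ with norm at most $\norm D_q=(\sum r_j^p)^{1/q}$. Hence $h(DY)\leq(\sum r_j^p)^{1/p}$. The strictly lower triangular part is treated in the same way by columns, and \eqref{eq:subadd} finishes the proof.
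\end{proof}

For the necessity we replace $G$ by a Gaussian operator. Let $(\phi_a)$ be a real orthonormal basis of the space of square integrable functions of $G$. It is finite or countable. Put
\[
g_a:=\E\phi_aG,\qquad\alpha_ay:=\E\phi_aAy=g_ay+yg_a^*.
\]
For a word $w=a_1\ldots a_l$ of length $\abs w=l$ write $g_w:=g_{a_1}\ldots g_{a_l}$, and similarly for other families. Parseval's identity gives, for any bounded $L$,
\begin{equation}\label{eq:pars}
\sum_{\abs w=l}\norm{Lg_wy}^2=\E\norm{LG_1\ldots G_ly}^2.
\end{equation}
The same holds for $G^*$ with $g_a^*$, and for $A$ on $S_2$ with $\alpha_a$. In particular $\sigma_m=\sum_{\abs w=m}g_w\psi\psi^*g_w^*$.

Let $Z_{ka}$ be independent standard complex Gaussian variables.

\begin{lemma}[on Gaussian products]\label{l:gauss}
Let $L,b_1,\ldots,b_d$ be bounded operators on a Hilbert space. Let $y$ be a vector with $\sum_{\abs w=l}\norm{Lb_wy}^2\leq\varepsilon^2C^{2l}$ for all $l\geq0$. Put $\beta_k:=\sum_aZ_{ka}b_a$ and $K:=\sqrt2\,e^{11C^2}$. Then for $n\geq1$
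\[
\bigl(\E\norm{Le^{\beta_1}\ldots e^{\beta_n}y}^{12}\bigr)^{1/12}\leq\varepsilon K^n.
\]
\end{lemma}

\begin{proof}
Let $l=l_1+\ldots+l_n$. In the expansion of $\beta_1^{l_1}\ldots\beta_n^{l_n}$, each monomial $Z^\nu$ that occurs comes from $l_1!\ldots l_n!/\nu!$ words. The monomials are orthogonal and $\E\abs{Z^\nu}^2=\nu!$. So
\[
\E\norm{L\beta_1^{l_1}\ldots\beta_n^{l_n}y}^2\leq l_1!\ldots l_n!\,\varepsilon^2C^{2l}.
\]
Hence the part of degree $l$ of $Le^{\beta_1}\ldots e^{\beta_n}y$ has mean squared norm at most $\varepsilon^2(C^2n)^l/l!$. The $L_{12}$-norm of a Gaussian polynomial of degree $l$ is at most $11^{l/2}$ times its $L_2$-norm \cite[Chapter~5]{Jan}, and Minkowski's inequality extends this to Hilbert space coefficients. It remains to use $\sum_lb^l/\sqrt{l!}\leq\sqrt2\,e^{b^2}$.
\end{proof}

The next lemma is the central step. It shows that cancellations in $A_1\ldots A_l(\psi\psi^*)$ cannot hide the eigenvalues of $\sigma_m$ for all $l$ at once.

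\begin{lemma}[on division]\label{l:div}
Let $\norm G\leq C$, $\norm\psi=1$ and $\varepsilon>0$. Let $P$ be an orthogonal projection of corank at most $j$, where $j\geq1$. Suppose that
\[
\sum_{\abs w=l}\norm{P\alpha_w(\psi\psi^*)P}_2^2\leq\varepsilon^2C^{2l}\quad\text{for all }l\geq0.
\]
Then $j\lambda_{2j}(\sigma_m)\leq\varepsilon R^m$ for all $m\geq1$, where $R$ depends only on $C$.
\end{lemma}

\begin{proof}
Fix $m$ and keep only the letters $a\leq d$. Let $\tau$ be the sum of $g_w\psi\psi^*g_w^*$ over the remaining words of length $m$. It converges to $\sigma_m$ in $S_1$ as $d$ grows. So it suffices to estimate $\mu:=\lambda_{2j}(\tau)$ independently of $d$. Assume that $\mu>0$, and take an orthogonal projection $Q$ of rank $2j$ with $\tau\geq\mu Q$. Put
\begin{align*}
\Gamma_k&:=\sum_{a\leq d}Z_{ka}g_a,&U_n&:=e^{\Gamma_1}\ldots e^{\Gamma_n},&f_n&:=\norm{PU_n\psi},\\
\tilde\Gamma_k&:=\sum_{a\leq d}\bar Z_{ka}g_a,&\tilde U_n&:=e^{\tilde\Gamma_1}\ldots e^{\tilde\Gamma_n},&\tilde f_n&:=\norm{P\tilde U_n\psi},
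\end{align*}
and $D_n:=\norm{Q\tilde U_n^{-1}}_2$.

\emph{Step 1: upper bounds.} The exponential of $\sum_aZ_{ka}\alpha_a$ maps $y$ to $e^{\Gamma_k}y(e^{\tilde\Gamma_k})^*$. Moreover,
\[
f_n\tilde f_n=\norm{PU_n\psi\psi^*\tilde U_n^*P}_2,\qquad D_n=\norm{e^{-\tilde\Gamma_1^*}\ldots e^{-\tilde\Gamma_n^*}Q}_2.
\]
Apply Lemma~\ref{l:gauss} to $g_a$ on $\Hcal$, to $\alpha_a$ on $S_2$, and to the left multiplications by $-g_a^*$ on $S_2$. By \eqref{eq:pars} and the hypothesis, for $n\geq1$
\begin{equation}\label{eq:up}
\norm{f_n}_{L_{12}}\leq K^n,\qquad\norm{f_n\tilde f_n}_{L_{12}}\leq\varepsilon K^n,\qquad\norm{D_n}_{L_{12}}\leq\sqrt{2j}\,K^n.
\end{equation}

\emph{Step 2: a lower bound.} The operator $Q\tilde U_n^{-1}P\tilde U_nQ$ differs from $Q$ by an operator of rank at most $j$. Thus it is the identity on a subspace of dimension $j$, and its trace norm is at least $j$. Therefore
\begin{equation}\label{eq:low}
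D_n\norm{P\tilde U_nQ}_2\geq j.
\end{equation}

\emph{Step 3: division.} We use the classical Poisson estimate for a quotient of entire functions. Fix $n\geq1$, and for $z\in\mathbb C$ put
\[
F(z):=\norm{PU_ne^{z\Gamma_{n+1}}\ldots e^{z\Gamma_{n+m}}\psi},\qquad
\tilde F(z):=\norm{P\tilde U_ne^{\bar z\tilde\Gamma_{n+1}}\ldots e^{\bar z\tilde\Gamma_{n+m}}\psi}.
\]
Their logarithms are subharmonic or identically $-\infty$, and $F(0)=f_n$. Let $\int$ denote the mean over the unit circle, and let $\chi$ be the Poisson kernel of the point $\frac12$. Then $0<\chi\leq3$ and $\int\chi=1$. If $F(0)\tilde F(\frac12)\neq0$, then
\begin{align*}
3\log F(0)+\log\tilde F(\tfrac12)&\leq3\int\log F+\int\chi\log\tilde F\\
&=\int\chi\log(F\tilde F)+2\int\frac{3-\chi}2\log F.
\end{align*}
By Jensen's inequality, in all cases
\[
f_n^3\,\tilde F(\tfrac12)\leq\Bigl(\int\chi F\tilde F\Bigr)\Bigl(\int\frac{3-\chi}2F\Bigr)^2.
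\]
For $\abs z=1$ the pair $(F(z),\tilde F(z))$ is distributed as $(f_{n+m},\tilde f_{n+m})$. Denote $x_n:=\norm{f_n}_{L_6}$. Multiply the last inequality by $D_n$ and apply H\"older's inequality with $\frac12=\frac1{12}+\frac1{12}+\frac13$. Minkowski's inequality and \eqref{eq:up} give
\[
\norm{D_nf_n^3\tilde F(\tfrac12)}_{L_2}\leq\sqrt{2j}\,\varepsilon K^{2n+m}x_{n+m}^2.
\]
To bound the left side from below, condition on the $Z_{ka}$ with $k\leq n$. In the orthogonal expansion of the vector defining $\tilde F(\frac12)$ keep only the part that is linear in each of $\tilde\Gamma_{n+1},\ldots,\tilde\Gamma_{n+m}$. The conditional mean of $\tilde F(\frac12)^2$ is then at least
\[
4^{-m}\tr(P\tilde U_n\tau\tilde U_n^*P)\geq4^{-m}\mu\norm{P\tilde U_nQ}_2^2.
\]
By \eqref{eq:low} the left side is at least $2^{-m}j\sqrt\mu\,x_n^3$. With $\delta:=\sqrt{j\mu/2}$ we obtain
\begin{equation}\label{eq:rec}
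x_n^3\leq(\varepsilon/\delta)\,2^mK^{2n+m}x_{n+m}^2.
\end{equation}

\emph{Step 4: iteration.} For $n=im$, $i\geq1$, inequality \eqref{eq:rec} implies
\[
x_{im}\leq(\varepsilon/\delta)^{1/3}(2K)^{im}x_{(i+1)m}^{2/3}.
\]
We have $\sum_{i\geq1}i(2/3)^{i-1}=9$ and $x_n\leq K^n$. So $l$ iterations give
\[
x_m\leq(\varepsilon/\delta)^{1-(2/3)^l}(2K)^{9m}K^{(l+1)m(2/3)^l}.
\]
Letting $l\to\infty$, we get $x_m\leq(\varepsilon/\delta)(2K)^{9m}$. On the other hand, keeping the multilinear part once more,
\[
x_m^2\geq\E f_m^2\geq\tr P\tau\geq\mu\tr PQ\geq\mu j\geq\delta^2.
\]
Thus $j\mu=2\delta^2\leq2\varepsilon(2K)^{9m}$, and $R=2(2K)^9$ is suitable.
\end{proof}

We also need the non-commutative Khintchine inequality \cite{LP,LPP}, in the following form. \emph{Let $1\leq p<2$, and let a series $\sum\pm y_w$ with independent uniform signs converge in $L_2(S_p)$. Then $y_w=u_w+v_w$, where $D:=\sum u_wu_w^*+\sum v_w^*v_w$ satisfies $\tr D^{p/2}<\infty$.}

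\begin{proof}[Proof of Theorem~\ref{t:sp}]
(a) Put $V_n:=e^{G_1t/n}\ldots e^{G_nt/n}$ and $V:=e^{t\E G}$. Then
\[
(W_n(t)-e^{\bar At})x=(V_n-V)xV_n^*+V\bigl((V_n-V)x^*\bigr)^*.
\]
Write $x=yb$ with $y\in S_2$ and $b\in S_q$, so that $\norm{(V_n-V)x}_p\leq\norm{(V_n-V)y}_2\norm b_q$. Apply Lemma~\ref{l:transfer} to the left multiplication by $G$ on $S_2$, with $M$ unitary. The term with $x^*$ is the same.

(b) \emph{Sufficiency.} For $E\subset\{1,\ldots,m\}$ let $G_E$ be the product of the $G_k$, $k\in E$, in increasing order. Then
\begin{equation}\label{eq:expand}
A_1\ldots A_m(\psi\varphi^*)=\sum_E(G_E\psi)(G_{E^c}\varphi)^*,
\end{equation}
and the two vectors in each term are independent. For $\varphi=\psi$ apply Lemma~\ref{l:rank} with $\sigma=\sigma_{\abs E}+\sigma_{m-\abs E}$. By \eqref{eq:subadd} and \eqref{eq:quasi},
\[
h\bigl(A_1\ldots A_m(\psi\psi^*)\bigr)\leq c\,2^m\max_{0\leq k\leq m}N_p(\sigma_k).
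\]
So \eqref{eq:crit} allows us to apply Lemma~\ref{l:orbit}.

\emph{Necessity.} Let \eqref{eq:red} hold with $r=2$, $\psi\psi^*\in\Img M$ and $C\geq\norm G$. By Parseval's identity in $\Img M$ we have $\sum_a\abs{\alpha_ay}_M^2\leq C^2\abs y_M^2$. For all words $w$, including the empty one, put $y_w:=(2C)^{-\abs w}\alpha_w(\psi\psi^*)$. Then $\sum\abs{y_w}_M^2<\infty$, so $\sum\pm y_w$ converges in $L_2(S_p)$.

Take $D$ from the Khintchine inequality. For $k\geq0$ let $P_k$ be the projection onto the orthogonal complement of the first $2^k$ eigenvectors of $D$. Then
\[
\varepsilon_k^2:=\sum_w\norm{P_ky_wP_k}_2^2\leq2\tr P_kD\leq2\sum_{l\geq k}2^l\lambda_{2^l}(D).
\]
Since $p<2$,
\begin{align*}
\sum_k2^{k(1-p/2)}\varepsilon_k^p&\leq2\sum_l\bigl(2^l\lambda_{2^l}(D)\bigr)^{p/2}\sum_{k\leq l}2^{k(1-p/2)}\\
&\leq c\sum_l2^l\lambda_{2^l}(D)^{p/2}<\infty.
\end{align*}
Lemma~\ref{l:div}, applied with $P_k$, the constant $2C$ and any $\varepsilon>\varepsilon_k$, gives $\lambda_{2^{k+1}}(\sigma_m)\leq2^{-k}\varepsilon_kR^m$. Summing over the blocks $2^{k+1}\leq j<2^{k+2}$, we get
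\[
N_p(\sigma_m)^p\leq C^{2mp}+8R^{mp}\sum_k2^{k(1-p/2)}\varepsilon_k^p,
\]
which implies \eqref{eq:crit}.

(c) The necessity follows from (b). Suppose that \eqref{eq:crit} holds for every unit $\psi$. For $C=1,2,\ldots$ consider the set of $\psi\in\Hcal$ with $N_p(\Phi^m(\psi\psi^*))\leq C^m$ for all $m\geq1$. These sets are closed and cover $\Hcal$, so by Baire's theorem one of them contains a ball. The inequality $(\psi-\varphi)(\psi-\varphi)^*\leq2\psi\psi^*+2\varphi\varphi^*$ and \eqref{eq:quasi} now show that \eqref{eq:crit} is uniform over unit vectors.

As in (b), it follows from \eqref{eq:expand} that $h(A_1\ldots A_m(\psi\varphi^*))\leq C_1^{m+1}$ for some $C_1$ and all unit $\psi,\varphi$. By the singular value decomposition and \eqref{eq:subadd}, $h(A_1\ldots A_mx)\leq C_1^{m+1}\norm x_1$. Lemma~\ref{l:orbit} gives the reducibility at $x\in S_1$.

Finally, let $\tr(\Phi(\psi\psi^*)^s)\leq B$ for all unit $\psi$. As $s<1$, the function $\tr\sigma^s$ is subadditive on positive operators \cite{McC}. The spectral decomposition gives $\tr(\Phi(\sigma)^s)\leq B\tr\sigma^s$, and so $\tr\sigma_m^s\leq B^m$. Since $j\lambda_j(\sigma)^s\leq\tr\sigma^s$ and $p=s+sp/2$,
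\[
N_p(\sigma_m)^p=\sum_j\bigl(j\lambda_j(\sigma_m)^s\bigr)^{p/2}\lambda_j(\sigma_m)^s\leq B^{m(1+p/2)}.\qedhere
\]
\end{proof}

\section{Examples}\label{s:ex}

\begin{proof}[Proof of Corollary~\ref{c:disc}]
If $\norm{H_k}\leq\rho$, then subadditivity gives $\tr(\Phi(\psi\psi^*)^s)\leq\rho^{2s}\sum\pi_k^s$. So (b) implies (a) by Theorem~\ref{t:sp}(c).

Conversely, let $\Hcal$ have an orthonormal basis $e_w$ indexed by finite words in the letters $1,2,\ldots$ Put $L_ke_w:=e_{kw}$, $H_k:=L_k+L_k^*$ and $\psi:=e_\varnothing$. The compression of $\sigma_m$ to the words of length $m$ is diagonal, with the entries $\pi_{k_1}\ldots\pi_{k_m}$. Fix $d$, and group the words of length $m$ in the first $d$ letters by the number of occurrences of each letter. There are at most $(m+1)^d$ groups. Hence some group, of size $n$ and with the common entry $\lambda$, satisfies
\[
n\lambda^s\geq(m+1)^{-d}(\pi_1^s+\ldots+\pi_d^s)^m.
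\]
Also $\lambda_n(\sigma_m)\geq\lambda$, so $N_p(\sigma_m)\geq\frac12n^{1/p+1/2}\lambda=\frac12(n\lambda^s)^{1/s}$. If (a) holds, then $N_p(\sigma_m)\leq C^m$ by Theorem~\ref{t:sp}(b). Letting $m\to\infty$, we get $\pi_1^s+\ldots+\pi_d^s\leq C^s$ for every $d$.
\end{proof}

\begin{example}\label{ex:disc}
Let $1\leq p<2$, and let a generator on $\ell_p$ take values $U_k$ with probabilities $\pi_k$. Then
\[
\norm{(\E\abs{Ay}^2)^{1/2}}_p^p\leq\rho^p\norm y_p^p\sum\pi_k^{p/2}.
\]
By Lemma~\ref{l:dens}, $A$ is $\ell_2$-reducible if $\sum\pi_k^{p/2}<\infty$. For $U_ky=y_1(e_{k+1}-e_1)$, which on $\ell_1$ are Markov generators, this condition is also necessary by Lemmas~\ref{l:transfer} and~\ref{l:mom}.

These $U_k$ violate Theorem~\ref{t:unif}(b), since one would need $w_{k+1,1}\geq K^{-2}$ for all $k$. Taking $p=1$ and $\pi_k=2^{-k}$, we see that the mean-square bound in Theorem~\ref{t:lp}(a) cannot be replaced by a uniform one.
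\end{example}

\begin{example}
Let $H=\Delta+V$ on $\ell_2(\mathbb Z^d)$, where $\Delta$ is the discrete Laplacian and the values of the potential $V$ are i.i.d., real and bounded, with mean $0$ and variance $v>0$. Let $a_1\geq a_2\geq\ldots$ be the decreasing rearrangement of $\abs\psi^2$. For $1\leq p<2$, the generator $-i[H,\,\cdot\,]$ on $S_p$ is $\ell_2$-reducible at $\psi\psi^*$ if and only if $\sum(\sqrt j\,a_j)^p<\infty$.

Indeed, $\Phi(\sigma)=\Delta\sigma\Delta+v\operatorname{diag}\sigma$. So $\sigma_1\geq v\operatorname{diag}(\psi\psi^*)$, which gives the necessity. For the sufficiency put $\tau:=\psi\psi^*+\operatorname{diag}(\psi\psi^*)$, and let $T_z$ be the translations. Since $\Delta$ is a linear combination of the $T_z$ with $\norm z_\infty\leq1$, and $\operatorname{diag}\tau\leq2\tau$, induction gives
\[
\sigma_m\leq C^m\sum_{\norm z_\infty\leq m}T_z\tau T_z^*.
\]
Now \eqref{eq:quasi} implies \eqref{eq:crit}.

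For instance, let $p=1$ and $\abs{\psi(z)}\asymp(1+\abs z)^{-\beta}$ with $\beta>d/2$. The LLN has order $\frac12$, while the conjugation at $\psi\psi^*$ exists exactly when $\beta>3d/4$.
\end{example}

\begin{example}\label{ex:big}
Let $2<p<\infty$, and let $A$ be the diagonal operator on $\ell_p$ whose entries $\epsilon_k$ are independent uniform signs. Khintchine's inequality in each coordinate gives $\E R_n(x,T)^p=O(n^{-p/2})$, so the LLN has order $\frac12$. If $Ax=M\eta$ with $\E\norm\eta_2^2<\infty$, then $x_ke_k=M\E\epsilon_k\eta$. Bessel's inequality gives $\sum\abs{x_k}^2\leq\norm M^2\E\norm\eta_2^2$. Thus $A$ is not $\ell_2$-reducible at any $x\in\ell_p\setminus\ell_2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{DS} S.~Dzhenzher, V.~Sakbaev, \emph{Quantum law of large numbers for Banach spaces}, arXiv preprint, October 2024.

\bibitem{DS2} S.~V.~Dzhenzher, V.~Zh.~Sakbaev, \emph{The strong law of large numbers for random semigroups on uniformly smooth Banach spaces}, Adv. Oper. Theory \textbf{11}, article 4 (online 2025).

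\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{JJ} W.~B.~Johnson, L.~Jones, \emph{Every $L_p$ operator is an $L_2$ operator}, Proc. Amer. Math. Soc. \textbf{72} (1978), 309--312.

\bibitem{KLW} N.~J.~Kalton, E.~Lorist, L.~Weis, \emph{Euclidean structures and operator theory in Banach spaces}, arXiv:1912.09347.

\bibitem{Kom} A.~E.~Komagorov, \emph{Strong law of large numbers for random semigroups in norm topology}, arXiv:2610.41346.

\bibitem{LT} M.~Ledoux, M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LMS} C.~Le~Merdy, A.~Simard, \emph{A factorization property of $R$-bounded sets of operators on $L^p$-spaces}, Math. Nachr. \textbf{243} (2002), 146--155.

\bibitem{LP} F.~Lust-Piquard, \emph{In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$}, C. R. Acad. Sci. Paris \textbf{303} (1986), 289--292.

\bibitem{LPP} F.~Lust-Piquard, G.~Pisier, \emph{Non commutative Khintchine and Paley inequalities}, Ark. Mat. \textbf{29} (1991), 241--260.

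\bibitem{MZ} J.~Marcinkiewicz, A.~Zygmund, \emph{Quelques in\'egalit\'es pour les op\'erations lin\'eaires}, Fund. Math. \textbf{32} (1939), 115--121.

\bibitem{Mau} B.~Maurey, \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque \textbf{11} (1974).

\bibitem{McC} C.~A.~McCarthy, \emph{$c_p$}, Israel J. Math. \textbf{5} (1967), 249--271.

\bibitem{Rota} G.-C.~Rota, \emph{On models for linear operators}, Comm. Pure Appl. Math. \textbf{13} (1960), 469--472.

\bibitem{VW} M.~Veraar, L.~Weis, \emph{On semi-$R$-boundedness and its applications}, J. Math. Anal. Appl. \textbf{363} (2010), 431--443.

\end{thebibliography}

\end{document}
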